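# Sharp Thickness Bounds for the Method of Reduction in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of reduction treats a convex program with a thin feasible set by restricting it to an affine manifold and deleting the constraints that are constant there within a tolerance $\epsilon$. We determine the relative inradius that such reductions can guarantee when they must also approximate the feasible set within $\epsilon$. Consider normalized convex polynomial constraints of degree at most $d$, with $d=1$ or $d$ even, in $n\ge3$ variables. For small $\epsilon$, the best guarantee is $\epsilon^{e_n}$, up to factors depending on $n$ and $d$, where $e_3=d+1$ and $e_{n+1}=de_n+2$. The exponent is $2n-4$ for linear constraints and $5\cdot2^{n-3}-2$ for quadratic constraints. For analytic constraints and small $\epsilon$, there is no positive guarantee, even in three variables. A weaker rule for deleting polynomial constraints guarantees a Slater margin of order $\epsilon^{d+1}$, and this exponent is also sharp.

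**Key Words.** Convexity, facial reduction, Slater's condition, thin feasible sets, numerical rank, lower bounds.

## 1. Introduction

We study the convex program

$$\text{(P)}\qquad \text{minimize } f^0(x),\quad\text{subject to } f^k(x)\le0,\quad k\in\mathcal P=\{1,\dots,m\},$$

with feasible set $S\subset R^n$. For faithfully convex constraints, Wolkowicz's method of reduction (Ref. 1) restricts (P) to the affine hull of $S$ and deletes the constraints that vanish there. The resulting program satisfies Slater's condition.

Reference 1 also proposes running the method with a tolerance $\epsilon$ when $S$ is merely thin. One then passes to a manifold on which the deleted constraints are almost constant. It is argued there, informally, that the new feasible set approximates $S$ and has ceased to be thin. This is contrasted with relaxing the constraints to $f^k(x)\le\epsilon$, which guarantees an inradius of order $\epsilon$ only.

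We determine how far this proposal can be carried in the worst case. We allow every choice of manifold and of deleted constraints, so our negative results do not depend on an algorithm. Suppose that the constraints are convex polynomials of degree at most $d$, normalized as in Section 2. Define

$$e_1=e_2=1,\qquad e_3=d+1,\qquad e_{r+1}=de_r+2,\quad r\ge3.\tag{1}$$

For $d=1$ or $d$ even, $n\ge3$, and $\epsilon\le c_d\,n^{-4}$, we show that the largest relative inradius that can be guaranteed lies between

$$(\epsilon/100n)^{e_n}\qquad\text{and}\qquad(10^5n^3\epsilon)^{e_n}.$$

For quadratic constraints in ten variables, the exponent is already 638. Moreover, if reduction is combined with a relaxation by $\gamma\le\epsilon/300$, then the best guarantee for programs in at most $n$ variables is of order $\gamma+\epsilon^{e_n}$.

The closest earlier work concerns facial reduction (Ref. 2). Cheung, Schurr, and Wolkowicz (Ref. 3) give a backward stable reduction for semidefinite programs in which Slater's condition nearly fails. Their analysis covers singularity degree at most one; see the discussion in Ref. 4. Exponents that depend exponentially on the dimension are familiar from error bounds; see Wang and Pang (Ref. 5), Sturm (Ref. 6), and Borwein, Li, and Yao (Ref. 7). Yi, Li, and Pong (Ref. 8) recently obtained the sharp error bound exponent $d^{-n}$ for convex polynomial systems.

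These error bounds concern a fixed system and have constants that depend on it. Their extremal example,

$$x_1^d\le0,\qquad x_i^d\le x_{i-1},\quad i=2,\dots,n,$$

is no obstacle to reduction, since it reduces exactly to a point. We borrow from it the idea of linking successive variables by $d$th powers. Our positive result looks for a gap in a sequence of widths, which is the idea behind the numerical rank of Refs. 1 and 9. We know of no earlier bound, in either direction, on the best thickness attainable by reduction with a tolerance.

Section 2 contains the definitions. Section 3 constructs reductions with the exponent $e_n$, and Section 4 constructs programs showing that this exponent cannot be lowered. Section 5 shows that the growth of $e_n$ is caused by the rule for deleting constraints.

## 2. Preliminaries

Let $B$ be the closed Euclidean unit ball. It plays the role of the bounded region on which tolerances are measured in Ref. 1. We call (P) *normalized* if every constraint is convex and 1-Lipschitz on $B$, and

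$$\varnothing\ne S\subset\tfrac12B.$$

We say that (P) has *degree* $d$ if its constraints are convex polynomials of degree at most $d$. A convex polynomial that is not affine has even degree. We therefore assume throughout that $d=1$ or $d$ is even.

For an affine manifold $M$, a set $J\subset\mathcal P$, and a number $\gamma$, let

$$S(M,J,\gamma)=\{x\in M\cap B: f^k(x)\le\gamma,\ \text{for all } k\notin J\}.$$

The constraints in $J$ are *deleted*, and the others are *retained*.

**Definition 2.1.** Let $0<\epsilon\le1$ and $\gamma\ge0$, and put $S'=S(M,J,\gamma)$. The pair $(M,J)$ is an *$(\epsilon,\gamma)$-reduction* of (P) if:

(R1) every point of $S$ is within distance $\epsilon$ of $S'$;

(R2) $f^k\le\epsilon$ on $M\cap B$, for all $k\in J$.

When $\gamma=0$, we call it an *$\epsilon$-reduction*.

Condition (R1) is our formulation of the requirement that the reduced set approximate $S$. Condition (R2) holds whenever $M$ contains a feasible point and the deleted constraints vary by at most $\epsilon$ on $M\cap B$. Thus, it covers the almost constancy of Ref. 1, Section 3.

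The definition does not involve the objective. If $f^0$ is 1-Lipschitz and $\mu(\epsilon)$ is the optimal value for the constraints $f^k\le\epsilon$, then every $\epsilon$-reduction satisfies

$$\mu(\epsilon)\le\min_{S'}f^0\le\mu(0)+\epsilon.$$

**Definition 2.2.** The *thickness* of a reduction is the largest $\rho\le1$ such that

$$M\cap(c+\rho B)\subset S',\qquad\text{for some } c\in M.$$

The *margin* of an $\epsilon$-reduction is the largest $\sigma\le1$ such that $S(M,J,-\sigma)\ne\varnothing$.

A reduction to a single point has thickness 1. The margin is the amount by which Slater's condition holds for the reduced program.

We use John's theorem (Ref. 10), applied within the affine hull: for every nonempty compact convex set $S\subset R^n$, there are a point $\hat x$ and a possibly degenerate ellipsoid $E$, centered at 0, such that

$$\hat x+E\subset S\subset\hat x+nE.\tag{2}$$

We also use Chebyshev's inequality (Ref. 11): a polynomial of degree at most $d$ that is bounded by 1 in absolute value on $[-1,1]$ is bounded by $(2\lambda)^d$ on $[-\lambda,\lambda]$, for $\lambda\ge1$.

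**Lemma 2.1.** Let $f$ be a convex polynomial of degree at most $d$, and let $E=-E$ be convex. If $f\le\beta$ on $c+E$ and $\lambda\ge1$, then

$$|f(x)-f(c)|\le(2\lambda)^d(\beta-f(c)),\qquad\text{for all } x\in c+\lambda E.$$

**Proof.** Since $f(c+y)+f(c-y)\ge2f(c)$, we have $|f-f(c)|\le\beta-f(c)$ on $c+E$. Apply Chebyshev's inequality on each line through $c$. □

For a manifold $M$, set

$$J(M)=\{k\in\mathcal P:|f^k|\le\epsilon\text{ on }M\cap B\}.$$

**Lemma 2.2.** Let (P) have degree $d$. Suppose that $c\in M\cap B$, $0<\rho\le2$, and $0\le\beta\le\epsilon/2$. If $k\notin J(M)$ and $f^k\le\beta$ on $M\cap(c+\rho B)$, then

$$f^k(c)\le\beta-(\epsilon/2)(\rho/4)^d.$$

**Proof.** Otherwise, $0\le\beta-f^k(c)<(\epsilon/2)(\rho/4)^d$, so that $|f^k(c)|\le\epsilon/2$. Lemma 2.1, with $\lambda=2/\rho$, gives $|f^k-f^k(c)|\le\epsilon/2$ on $M\cap B$. Hence $k\in J(M)$, a contradiction. □

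## 3. Constructing a Reduction

**Theorem 3.1.** Let $0<\epsilon\le1$, $n\ge1$, and $\theta=\epsilon/(100n)$. Every normalized program of degree $d$ in $n$ variables has an $\epsilon$-reduction of the form $(M,J(M))$ with thickness at least $\theta^{e_n}$ and margin at least $\theta^{de_n+1}$.

**Proof.** Take $\hat x$ and $E$ as in (2). Let $\omega_1\ge\dots\ge\omega_n\ge0$ be the semiaxes of $E$, with orthonormal directions $b_1,\dots,b_n$, and put $\xi_i(x)=b_i\cdot(x-\hat x)$. Let $r\in\{0,\dots,n\}$ be the largest integer such that

$$\omega_i\ge8\theta^{e_i},\qquad\text{for all } i\le r.$$

If $r<n$, then

$$\Big(\sum_{i>r}\xi_i(x)^2\Big)^{1/2}\le n\omega_{r+1}\le8n\theta^{e_{r+1}},\qquad\text{for all } x\in S.\tag{3}$$

Condition (R2) holds by the definition of $J(M)$. It remains to choose $M$.

*Case (i).* Suppose that $r=0$. Take $M=\{\hat x\}$. Then (R1) follows from (3), the thickness is 1, and the margin is at least $\epsilon$.

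*Case (ii).* Suppose that $r=n$ or $r\ge3$. Take $M=\hat x+\operatorname{span}\{b_1,\dots,b_r\}$. The set $S\cap M$ contains the ball in $M$ of radius $4\theta^{e_r}$ about $\hat x$. By Lemma 2.2,

$$f^k(\hat x)\le-(\epsilon/2)\theta^{de_r},\qquad\text{for all } k\notin J(M).\tag{4}$$

This gives the thickness and the margin. If $r=n$, then (R1) is trivial.

If $3\le r<n$, let $x\in S$, and let $y$ be its orthogonal projection on $M$. By (1) and (3),

$$\|x-y\|\le8n\theta^{de_r+2}\le(\epsilon^2/4)\theta^{de_r}.$$

Hence $y\in B$ and $f^k(y)\le(\epsilon^2/4)\theta^{de_r}$. By (4), the point $(1-\epsilon/2)y+(\epsilon/2)\hat x$ belongs to $S'$. Its distance from $x$ is at most $\epsilon^2/4+\epsilon/2\le\epsilon$.

In the two remaining cases, let $x^-$ and $x^+$ minimize and maximize $\xi_1$ on $S$. Let $c(x)$ be the point of the line through $x^-$ and $x^+$ that has the same coordinate $\xi_1$ as $x$. The map $c$ is affine, and $c(S)=[x^-,x^+]\subset S$.

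*Case (iii).* Suppose that $r=1<n$. Take $M$ to be this line. By (3), $\|x-c(x)\|\le16n\theta\le\epsilon$ on $S$, which proves (R1). The segment $[x^-,x^+]$ has length at least $16\theta$. Thus, the thickness is at least $\theta$, and Lemma 2.2 at the midpoint gives a margin of at least $\theta^{d+1}$.

*Case (iv).* Suppose that $r=2<n$. Define the affine map

$$\pi x=c(x)+[\xi_2(x)-\xi_2(c(x))]\,b_2,$$

and let $M$ be its range. Then $M$ is a plane containing $x^-$ and $x^+$, the functions $\xi_1,\xi_2$ are affine coordinates on $M$, and $\pi$ preserves them. By (3),

$$\|x-\pi x\|\le\beta:=16n\theta^{d+1}\le\theta,\qquad\text{for all } x\in S.$$

Therefore, $\pi S$ is a convex subset of $M\cap B$ on which every constraint is at most $\beta$.

Call $y\in M$ *deep* if $\pi S$ contains all points of $M$ whose two coordinates each differ from those of $y$ by at most $4\theta$. At a deep point, Lemma 2.2 gives

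$$f^k(y)\le\beta-(\epsilon/2)\theta^d\le-\theta^{d+1},\qquad\text{for all } k\notin J(M).$$

The point $\pi\hat x$ is deep, because $\omega_2\ge8\theta$. Hence the margin is at least $\theta^{d+1}=\theta^{e_3}$. By the Lipschitz condition, so is the thickness.

To prove (R1), let $x\in S$. If $\|\pi x-c(x)\|\le16\theta$, then $c(x)\in S'$ is within $17\theta$ of $x$. Otherwise, let $q$ be the point of the segment $[\pi x,c(x)]\subset\pi S$ at distance $8\theta$ from $\pi x$. Put

$$t=4\theta/\omega_1\le1/2,\qquad y=(1-t)q+t\,\pi\hat x.$$

The set $\pi S$ contains the points

$$(1-t)(q+\lambda_2b_2)+t\,\pi(\hat x+\lambda_1b_1),\qquad|\lambda_1|\le\omega_1,\quad|\lambda_2|\le8\theta.$$

So $y$ is deep, and in particular $y\in S'$. Finally,

$$\|x-y\|\le\beta+8\theta+t(n\omega_1+2\beta)\le14n\theta\le\epsilon.\qquad\square$$

## 4. Irreducible Programs

We now construct thin programs that admit no reduction other than $(R^n,\varnothing)$. Let $n\ge3$ and $p=n-2$. The variables are

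$$x=(u,v,z_1,\dots,z_p),$$

and we also write $z_0=v$.

The constraints of level $l$ nearly determine $z_l$ above certain points of the $(u,v)$-plane. The prescribed values are not an affine function of the earlier variables, so $z_l$ cannot be eliminated while these constraints are retained. The same constraints contain a term in $z_{l-1}$ that is negligible on $S$ but exceeds the tolerance on $B$. This term forces enough of them to be retained, unless $z_{l-1}$ has been eliminated. Successive levels use two distant clusters of points, which gains one extra factor $\epsilon$ per level.

**Parameters.** Fix a function $\psi:R\to R$ and a set $T$ of one of the following two kinds:

(L) $\psi(t)=48t$, and $T=\{-1,0,1\}$;

(E) $\psi$ is convex and even, $\psi(0)=0$, $\psi(1/4)\ge12$, and $T=\{0,1\}$.

In both cases, $|\psi(t)|=\psi(|t|)$ is nondecreasing in $|t|$. Let $\Lambda\ge48$ be a Lipschitz constant for $\psi$ on $[-1,1]$, and suppose that

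$$0<\epsilon\le(3\cdot10^5\Lambda n^4)^{-1}.\tag{5}$$

Set

$$\alpha=1/(50n),\qquad\nu=1/(3000n),\qquad h=\epsilon/\nu,\qquad V=2n^2h.$$

Then (5) says that $\Lambda V\le\alpha$.

Positive numbers $s_1,\dots,s_p$ are called *admissible* if, with $w_l=hs_l$,

$$\psi(V)\le s_1\le\alpha,\qquad8\epsilon\psi(w_{l-1})\le s_l\le\alpha w_{l-1},\quad2\le l\le p.\tag{6}$$

Each of these intervals is nonempty, by (5). Fix an admissible sequence.

**Points.** For $\eta=\pm1$ and $i=-n,\dots,n$, define a point of the plane and an affine function by

$$a=(\eta(1/4-hi^2),\,2nhi),\qquad\ell_a(u,v)=1/4-\eta u-(i/n)v+hi^2+\epsilon.$$

The points with the same $\eta$ form a *cluster*. If the point $b$ has index $j$, then

$$\begin{aligned}\ell_a(b)&=h(i-j)^2+\epsilon,&&\text{if $a,b$ are in the same cluster},\\ \ell_a(b)&\ge1/2-V\ge1/4,&&\text{otherwise}.\end{aligned}\tag{7}$$

Moreover, $\|\nabla\ell_a\|\le\sqrt2$, and $\ell_a\le2$ on $B$.

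Let $A_l$ be the cluster with $\eta=(-1)^l$. For $1\le l\le p$, let $a_l$ be the point of $A_l$ with index $l$. The points with indices $-n,0,n$ are the *base points* of their cluster.

Lift each point $a$ to $\hat a\in R^n$ by setting $z_l(\hat a)=w_l$ if $a=a_l$, and $z_l(\hat a)=0$ otherwise, for $1\le l\le p$. Note that $\|\hat a\|\le1/3$ and $|z_0(\hat a)|\le V$.

**Constraints.** The program (Q) has the constraints $g/2\le0$, where $g$ runs over the following $O(n^2)$ functions, with $1\le l\le p$:

$$\pm(z_l-z_l(\hat a))-s_l\ell_a(u,v)+j\epsilon\psi(z_{l-1}),\qquad a\in A_l,\quad j\in T,\tag{8}$$

$$\pm z_l-4w_l\ell_a(u,v),\qquad a\in A_{l+1},\tag{9}$$

$$\pm u-1/4,\qquad\pm v-1/8,\tag{10}$$

$$\epsilon(\psi(z_p)-\psi(w_p)).\tag{11}$$

We call $l$ the *level* of (8) and (9). The objective is arbitrary.

**Lemma 4.1.** The program (Q) is normalized, and every lifted point is feasible. At any point where the functions (9) and (10) are at most $\epsilon s_p$, we have

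$$|z_l|\le4w_l,\qquad1\le l\le p.\tag{12}$$

**Proof.** Every $g$ is convex, since $j=-1$ occurs only when $\psi$ is linear. Every $g$ is 2-Lipschitz on $B$, by (5) and (6).

At a point as in the statement, (10) gives $\ell_a\le3/4$. Then (9) gives $|z_l|\le3w_l+\epsilon s_p\le4w_l$. Together with (10), this shows that $S\subset\frac12B$.

Now evaluate (8) at a lifted point $\hat b$.

If $b\in A_l$, the first term is at most $s_l(\ell_a(b)-\epsilon)$, by (7). The last term vanishes when $l\ge2$, since $a_{l-1}\notin A_l$. When $l=1$, it is at most $\epsilon\psi(V)\le\epsilon s_1$.

If $b\notin A_l$, the first and last terms are each at most $s_l/8$, by (6), while $s_l\ell_a(b)\ge s_l/4$.

Thus, (8) is nonpositive in both cases. So is (9), because $z_l(\hat b)\ne0$ only for $b=a_l$, and then $\ell_a(b)\ge1/4$. The functions (10) and (11) are clearly nonpositive at $\hat b$. □

For the next two lemmas, fix an $(\epsilon,\gamma)$-reduction $(M,J)$ of (Q), with

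$$0\le\gamma\le\epsilon s_p/2.\tag{13}$$

A retained $g$ is at most $\epsilon s_p$ on $S'$, and a deleted $g$ is at most $2\epsilon$ on $M\cap B$. Let $L$ be the subspace parallel to $M$. By (R1), we may choose points $x^a\in S'$ with $\|x^a-\hat a\|\le\epsilon$. Then

$$U_a:=M\cap(x^a+\tfrac12B)\subset B.$$

We say that $l\in\{0,\dots,p\}$ is *free* if $L$ contains a unit vector $y$ with $|z_l(y)|\ge1/2$.

**Lemma 4.2.** Let $1\le l\le p$.

(a) If some constraint (8) of level $l$ is deleted, then $|z_l(y)|\le3\alpha\|y\|$, for all $y\in L$.

(b) If $l-1$ is free, or if no constraint (8) of level $l$ is deleted, then

$$|z_l-z_l(\hat a)|\le s_l\ell_a+\epsilon s_p\quad\text{on }S',\qquad\text{for all } a\in A_l.\tag{14}$$

In particular, $|z_l|\le3s_l$ on $S'$.

(c) If $l$ is free, then every constraint (9) of level $l$ is retained.

**Proof.** Let $g$ be a deleted function (8), belonging to the point $a$. We have $g(\hat a)\ge-2\epsilon s_l\ge-\epsilon$, and so $g(x^a)\ge-3\epsilon$. By convexity, $g(x)\ge2g(x^a)-g(2x^a-x)$. Therefore,

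$$-8\epsilon\le g\le2\epsilon\qquad\text{on }U_a.\tag{15}$$

(a) For a unit vector $y\in L$, compare the values of $g$ at $x^a\pm y/2$. By (15),

$$|z_l(y)|\le10\epsilon+\sqrt2s_l+\Lambda\epsilon\le3\alpha.$$

(b) Fix $a$ and the sign in (8). If the constraint with $j=0$ is retained, the corresponding half of (14) holds. So suppose that it is deleted and that $l-1$ is free.

If a constraint with the same $a$, the same sign, and $j\ne0$ were also deleted, then (15), applied to both, would give $|\psi(z_{l-1})|\le10$ on $U_a$. But $l-1$ is free, so $U_a$ contains a point with $|z_{l-1}|\ge1/4$. At that point, $|\psi(z_{l-1})|\ge12$.

Hence the constraints with $j\ne0$ are retained. In case (E), the required inequality follows from the constraint with $j=1$, since $\psi\ge0$. In case (L), it follows by averaging those with $j=\pm1$.

The last assertion follows from (14) by taking $a$ to be a base point.

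(c) Let $y\in L$ be a unit vector with $|z_l(y)|\ge1/2$. At one of the points $x^a\pm y/2$, the function (9) is at least $1/4-\epsilon-8w_l>2\epsilon$. □

**Lemma 4.3.** For $1\le l\le p$, there is a vector

$$y^l=x^{a_l}-\sum_b\beta_bx^b\in L,\qquad\sum_b\beta_b=1,\qquad\sum_b|\beta_b|\le2,$$

whose coordinates $u$ and $v$ vanish. Here, $b$ runs over the three base points of $A_l$.

**Proof.** With $\eta=(-1)^l$, the map

$$x\mapsto\big(1,\ v/V,\ (1/4-\eta u)/(n^2h)\big)$$

sends the lifted point of $A_l$ with index $i$ to $(1,t,t^2)$, where $t=i/n$. Replacing $\hat a$ by $x^a$ changes the image by a vector $(0,\delta_1,\delta_2)$ with $|\delta_1|,|\delta_2|\le\nu$.

Let $W$ be the matrix with columns $(1,t,t^2)$, $t=-1,0,1$. Then

$$W^{-1}(c_0,c_1,c_2)=\big((c_2-c_1)/2,\ c_0-c_2,\ (c_2+c_1)/2\big).$$

This vector has $l_1$-norm at most $5/4$ for $(c_0,c_1,c_2)=(1,t,t^2)$ with $0\le t\le1$. It has $l_1$-norm at most $2\nu$ for each of the changes above.

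Hence the perturbed matrix is invertible. The barycentric coordinates of the image of $x^{a_l}$, with respect to the images of the $x^b$, have $l_1$-norm at most

$$(5/4+2\nu)/(1-2\nu)\le2.\qquad\square$$

**Theorem 4.1.** Under (5), (6), and (13), the only $(\epsilon,\gamma)$-reduction of (Q) is $(R^n,\varnothing)$. Its thickness is at most $4w_p$.

**Proof.** We show by induction that $0,1,\dots,p$ are free.

The lifts of the base points with indices $\pm n$ in one cluster differ by $2V$ in the coordinate $v$ and agree in all other coordinates. Since $2\epsilon\le V/2$, the difference of the corresponding points $x^a$ shows that 0 is free.

Now suppose that $0,\dots,l-1$ are free, where $1\le l\le p$. Lemma 4.2(b) applies to the levels $i\le l$, and Lemma 4.2(c) applies to the levels $i<l$. Since $\ell_a(x^a)\le3\epsilon$, we obtain

$$\begin{aligned}|z_i(x^a)-z_i(\hat a)|&\le4\epsilon s_i=4\nu w_i,&&1\le i\le l,\quad a\in A_i,\\ |z_i(x^a)|&\le13\epsilon w_i,&&1\le i<l,\quad a\notin A_i,\\ |z_l(x^a)|&\le3s_l=3w_l/h,&&\text{for all } a.\end{aligned}$$

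The second line uses $s_p\le w_i$, for $i<p$.

Put $Y_{ij}=z_i(y^j)/w_i$, for $1\le i,j\le l$. By Lemma 4.3, with $\delta_{ij}$ the Kronecker symbol,

$$\begin{aligned}|Y_{ij}-\delta_{ij}|&\le12\nu,&&i-j\text{ even},\\ |Y_{ij}|&\le39\epsilon\le12\nu,&&i-j\text{ odd},\quad i<l,\\ |Y_{lj}|&\le9/h,&&l-j\text{ odd}.\end{aligned}\tag{16}$$

Since $12n\nu<1/2$, the leading block of $Y$ of order $l-1$ is invertible. Hence there are numbers $c_1,\dots,c_l$, with $c_l=1$, such that the vector

$$y=\sum_{j\le l}c_jy^j\in L$$

has zero coordinates $u,v,z_1,\dots,z_{l-1}$. These numbers satisfy

$$c_i=-\sum_{j\le l}(Y_{ij}-\delta_{ij})c_j,\qquad i<l.\tag{17}$$

Let $C$ be the sum of all the $|c_j|$, and let $C'$ be the sum of those with $l-j$ odd. Taking absolute values in (17) and summing over $i<l$ gives $C-1\le C/2$, so that $C\le2$. Summing only over those $i$ with $l-i$ odd gives

$$C'\le n(12\nu C'+39\epsilon C)\le C'/2+78n\epsilon.$$

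Thus, $C'\le156n\epsilon$. By (16),

$$z_l(y)/w_l\ge1-12\nu C-9C'/h\ge1-24\nu-1404n\nu\ge1/2.\tag{18}$$

It remains to bound $z_i(y)$, for $i>l$. If some constraint (8) of level $i$ is deleted, then $|z_i(y)|\le3\alpha\|y\|$, by Lemma 4.2(a).

Otherwise, $|z_i|\le3s_i$ on $S'$, by Lemma 4.2(b). The vector $y$ is a combination of points of $S'$ whose coefficients have absolute sum at most 6. So, by (6) and (18),

$$|z_i(y)|\le18s_i\le18\alpha w_l\le36\alpha\|y\|.$$

Since $n(36\alpha)^2\le1/2$, we conclude that $z_l(y)^2\ge\|y\|^2/2$. Hence $l$ is free, and the induction is complete.

The vectors $y$ obtained for $l=1,\dots,p$ form a triangular basis of the subspace $u=v=0$. By the proof of Lemma 4.3, $L$ also projects onto the $(u,v)$-plane. Therefore, $M=R^n$.

Lemma 4.2(a) and (c) now show that no constraint (8) or (9) is deleted. Each function (10) or (11) exceeds $2\epsilon$ somewhere on $B$; for (11), note that $\psi(1)\ge48$ and $\psi(w_p)\le\Lambda V\le\alpha$. Thus, $J=\varnothing$. The bound on the thickness follows from (12). □

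We can now match both exponents of Theorem 3.1.

**Theorem 4.2.** Let $n\ge3$, let $d=1$ or $d$ be even, and let

$$0<\epsilon\le(4\cdot10^6\,d\,4^dn^4)^{-1},\qquad\Theta=10^5n^3\epsilon.$$

There is a normalized program of degree $d$, with $n$ variables and $O(n^2)$ constraints, that satisfies Slater's condition and whose only $\epsilon$-reduction is $(R^n,\varnothing)$. The thickness is at most $\Theta^{e_n}$, and the margin is at most $\Theta^{de_n+1}$.

**Proof.** Take $\psi(t)=12(4t)^d$ and $\Lambda=12d\,4^d$, so that (5) holds. Choose each $s_l$ at the lower end of its interval in (6). Then

$$4w_1=48h(4V)^d\le\Theta^{d+1},$$

$$4w_l=384h\epsilon(4w_{l-1})^d\le\Theta^2(4w_{l-1})^d,\qquad l\ge2.$$

By (1), $4w_p\le\Theta^{e_n}$, and Theorem 4.1 applies.

On $S$, the constraint obtained from (11) is at least $-6\epsilon(4w_p)^d$ when $d$ is even. By (12), it is at least $-30\epsilon(4w_p)$ when $d=1$. This bounds the margin.

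Finally, the lifted points affinely span $R^n$, so $S$ has an interior point. The constraints are nonconstant convex polynomials that are nonpositive near this point. They are therefore negative at it. □

**Remark 4.1.** The numerical rank of (P) in Ref. 1, Definition 4.1, also allows negative perturbations of the right-hand sides. These do not avoid Theorem 4.1. If (R1) holds when the retained constraints have right-hand sides $y_k\le\gamma$, then it holds for the larger set $S(M,J,\gamma)$.

Analytic convex functions are faithfully convex. The next result therefore shows that no guarantee exists for the full class of constraints treated in Ref. 1.

**Corollary 4.1.** Let $0<\epsilon\le10^{-10}$ and $\rho>0$. There is a normalized program in three variables, with analytic convex constraints, whose only $\epsilon$-reduction has thickness less than $\rho$.

**Proof.** The function

$$\psi_N(t)=\frac{200}N\log\frac{\cosh(N/8)+\cosh(Nt)}{\cosh(N/8)+1}$$

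is analytic, convex, even, and 200-Lipschitz, and $\psi_N(0)=0$. As $N\to\infty$, it converges to $200\max\{0,|t|-1/8\}$. For large $N$, it is therefore of kind (E), and (5) holds with $n=3$ and $\Lambda=200$. Take $s_1=\psi_N(V)$, which tends to 0, and apply Theorem 4.1. □

We next combine reduction with relaxation.

**Corollary 4.2.** Fix $n\ge3$ and $d$. There are constants $c,C>0$, depending only on $n$ and $d$, such that the following statements hold for $\epsilon$ as in Theorem 4.2 and $0\le\gamma\le\epsilon/300$.

(a) Every normalized program of degree $d$ in at most $n$ variables has an $(\epsilon,\gamma)$-reduction of thickness at least $c(\gamma+\epsilon^{e_n})$.

(b) Some such program has no $(\epsilon,\gamma)$-reduction of thickness greater than $C(\gamma+\epsilon^{e_n})$.

**Proof.** Keeping all variables and constraints gives thickness at least $\gamma$. Together with Theorem 3.1, this proves (a).

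For (b), consider (Q) in $q+2$ variables, where $1\le q\le n-2$, with $\psi(t)=12(4t)^d$. The admissible sequences form a compact connected set. Hence $\epsilon s_q/2$ ranges over an interval $[\gamma_q^-,\gamma_q^+]$. The extreme choices in (6) show that, with constants depending only on $n$ and $d$,

$$\gamma_q^-\le C_1\epsilon^{e_{q+2}},\qquad\gamma_q^+\ge c_1\epsilon^q,\qquad\gamma_1^+=\epsilon/300.$$

Take the largest $q$ with $\gamma_q^+\ge\gamma$, and choose $\epsilon s_q/2=\max\{\gamma,\gamma_q^-\}$. By Theorem 4.1, the thickness is at most

$$4w_q\le24000\,n\max\{\gamma,\gamma_q^-\}.$$

If $q=n-2$, this is the assertion. Otherwise, since $e_{q+2}\ge q+1$,

$$\gamma_q^-\le C_1\epsilon^{q+1}\le(C_1/c_1)\gamma_{q+1}^+<(C_1/c_1)\gamma.\qquad\square$$

## 5. Weaker Rule for Deleting Constraints

Condition (R2) tests a deleted constraint on all of $M\cap B$. The bounds on the optimal value in Section 2 require only the following condition:

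(R2′) $f^k\le\epsilon$ on $S'=S(M,J,0)$, for all $k\in J$.

We call $(M,J)$ a *weak $\epsilon$-reduction* if it satisfies (R1) and (R2′). Thickness and margin are defined as before. With this rule, the exponent no longer depends on $n$.

**Theorem 5.1.** Let $0<\epsilon\le1$. Every normalized program of degree $d$ in $n$ variables has a weak $\epsilon$-reduction whose margin and thickness are at least

$$\big(\epsilon/(32n^2)\big)^{d+1}.$$

If $\epsilon\le1/(8dn)$, then some such program has no weak $\epsilon$-reduction with margin greater than $(2\epsilon)^{d+1}$.

**Proof.** Take $\hat x$ and $E$ as in (2), and set

$$t=\epsilon/4,\qquad\tau=(\epsilon/2)\big(\epsilon/(32n^2)\big)^d,\qquad J=\{k:f^k(\hat x)>-\tau\}.$$

The set $K=S(R^n,J,0)$ contains $S$ and has $\hat x$ as an interior point. By John's theorem,

$$c+F\subset K\subset c+nF,$$

for some point $c$ and some nondegenerate ellipsoid $F$.

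Consider the principal axes of $E$ in the inner product whose unit ball is $F$. Let $L$ be spanned by those whose semiaxes exceed $t/n$, and let $Q$ be the orthogonal projection, in this inner product, with kernel $L$. Then

$$QE\subset(t/n)F,\qquad F\cap L\subset(n/t)E.\tag{19}$$

Define

$$x^0=(1-t)\hat x+tc,\qquad M=x^0+L,$$

so that $S'=M\cap K$. Every retained constraint is at most $-(1-t)\tau$ at $x^0$, and $\|x^0\|\le5/8$. This gives the margin and, by the Lipschitz condition, the thickness.

To prove (R1), let $x\in S$. By (2) and (19),

$$y=c-\frac{1-t}t\,Q(x-\hat x)\in c+F\subset K.$$

Hence the point

$$(1-t)x+ty=x^0+(1-t)(I-Q)(x-\hat x)$$

lies in $M\cap K$. It is within $2t$ of $x$.

To prove (R2′), let $x\in S'$ and $k\in J$. Then $x-x^0\in(2nF)\cap L$. By (19), we can write

$$x=tc+(1-t)(\hat x+w),\qquad w\in(16n^2/\epsilon)E.$$

Now $f^k(c)\le2$, and Lemma 2.1 with $\beta=0$ gives

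$$f^k(\hat x+w)\le\tau(32n^2/\epsilon)^d=\epsilon/2.$$

Thus, $f^k(x)\le2t+\epsilon/2=\epsilon$.

For the last assertion, take the constraints

$$2\epsilon\big((\pm x_1)^d-(2\epsilon)^d\big)\le0,\qquad\pm x_i-2\epsilon\le0,\quad i\ge2,$$

where the first is listed only once if $d$ is even. The program is normalized, and $S=[-2\epsilon,2\epsilon]^n$. Condition (R1) forces $M=R^n$.

If a constraint on $x_1$ were deleted, then $S'$ would contain a point $(\pm1,0,\dots,0)$ that violates it by more than $\epsilon$. So the constraints on $x_1$ are retained. Their maximum is everywhere at least $-(2\epsilon)^{d+1}$. □

## 6. Conclusions

For normalized programs of degree $d$ in $n\ge3$ variables and small $\epsilon$, reduction with a tolerance can guarantee thickness of order $\epsilon^{e_n}$ and margin of order $\epsilon^{de_n+1}$. Neither exponent can be lowered. Since $e_n\ge2$, the worst-case thickness is smaller than the order $\epsilon$ obtained by relaxing the constraints. For $d\ge2$, it is doubly exponentially small in $n$.

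The obstruction is present in exact arithmetic, so computing the equality set or the cones of directions of constancy more accurately cannot remove it. The exponent becomes independent of $n$ when deleted constraints are tested on the reduced feasible set instead of on the manifold.

These are worst-case results, and they do not conflict with the successful tests reported in Ref. 1. The programs (Q) have real coefficients of very different sizes, and we claim no bound in terms of the bit length of rational data. Thickness and margin refer to the given scaling of the variables and of the constraints, respectively. Theorems 3.1 and 5.1 assert the existence of reductions and do not bound the work needed to find them.
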